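# Offline Contextual Bandits with Fewer Outputs than Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Value regression combines well with interpolating models because it is *action-stable*: one prediction is optimal whichever action was logged. It uses one output for each of the $K$ actions. We ask whether a stable objective can manage with $d<K$ outputs, and show that it cannot if it is convex, or even if it has an optimal prediction that varies continuously with the rewards. The smallest achievable worst-case regret is exactly $1/4$ when $d=K-1$, the dimension of the policy simplex, and exactly $1-1/(K-d)$ for smaller $d$. Thus nothing improves on regressing $d$ action values and discarding the remaining data. For convex objectives, minimum-norm interpolation incurs this regret. We also determine how much extra structure helps convex objectives. If at most $s<K/2$ rewards are nonzero, exactly $2s-1$ outputs are needed. If $m$ actions are logged per context, $\Theta(K/m)$ outputs are needed. The main tool is a colorful Helly theorem in which one set of every color can be prescribed.

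## 1 Introduction

Offline contextual bandit algorithms usually either regress the action values or optimize a policy directly (Dudík et al., 2011; Joachims et al., 2018). Brandfonbrener et al. (2021) found that the two families behave very differently with overparameterized models, and traced the difference to action-stability. The squared loss has a minimizer that is unaffected by resampling the logged action. A loss that is linear in the policy generally has none, so an interpolating policy fits the randomness of the logger.

Their negative result covers only linear losses. This leaves room for a better designed policy loss, or for a stable loss on a low-dimensional embedding of the actions, which would be attractive when $K$ is large. They name stable algorithms other than value regression as a direction for future work.

There is a reason for optimism. The learner needs only one good action, which is much less information than $K$ values. With noiseless rewards, a convex objective with a single output can find a near-optimal action, and so can a stable objective with a single output (Section 2.3).

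We show that asking for both properties forces $K$ outputs. Each missing output leaves one action whose reward the objective fails to register. Our contributions are:

- We prove that a stable objective with $d$ outputs has an optimal prediction that is blind to $K-d$ actions, under a mild topological condition.
- We derive the exact minimax regret for every $d$ and $K$, with consequences for minimum-norm interpolation and for parameter counts.
- We find the exact regret for sparse rewards, and the optimal order of the number of outputs when several actions are logged per context.

## 2 Setup

### 2.1 Offline contextual bandit problem

There are $K\ge2$ actions. Each datapoint consists of a context $x$, an action $a$ drawn from a known behavior policy with $\beta(a|x)\ge\tau>0$, and the coordinate $r_a$ of a reward vector $r\in[0,1]^K$. We take $r$ to be a deterministic function of $x$. Our lower bounds therefore also hold for problem classes that allow noise. The regret of an action distribution $\pi\in\Delta^K$ at $r$ is
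$$\operatorname{reg}(\pi,r)=\max_a r_a-\langle\pi,r\rangle .$$
The regret of a policy is the average of this over contexts. We write $e_a$ for the reward vector that is $1$ at $a$ and $0$ elsewhere.

### 2.2 Objectives

An *objective with $d$ outputs* consists of a prediction set $\mathcal Y\subseteq\mathbb R^d$, a loss $\ell_a(v,y)$ for predicting $y$ when action $a$ earned reward $v$, and an arbitrary decoder $\psi:\mathcal Y\to\Delta^K$. We fix a context. All three may depend on it and on the behavior probabilities, so importance weights and fixed baselines are allowed. Define
$$M_a(v)=\operatorname*{argmin}_{y\in\mathcal Y}\ell_a(v,y),\qquad C(r)=\bigcap_{a=1}^K M_a(r_a).$$

**Definition 1 (Action-stability, after Brandfonbrener et al.).** An objective is *stable* on $\mathcal R\subseteq[0,1]^K$ if $C(r)\neq\emptyset$ for every $r\in\mathcal R$. Its *worst-case regret* is
$$\sup_{r\in\mathcal R}\ \sup_{y\in C(r)}\operatorname{reg}(\psi(y),r).$$

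Unless stated otherwise, $\mathcal R=[0,1]^K$. For a stable objective, $C(r)$ is exactly the set of minimizers of the population loss $\sum_a\beta(a|x)\ell_a(r_a,y)$. Zero worst-case regret is thus the usual requirement of Fisher consistency.

Value regression has $d=K$, $M_a(v)=\{y:y_a=v\}$, and zero regret. An objective whose prediction is the policy has $d=K-1$.

### 2.3 Tame objectives

A real number can encode a whole table, so counting outputs requires some regularity.

**Definition 2 (Tameness).** A stable objective is *tame* if every $M_a(v)$ is closed in $\mathbb R^d$ and at least one of the following holds:

1. Every $M_a(v)$ is convex. We then call the objective *convex*.
2. There is a continuous map $c:[0,1]^K\to\mathbb R^d$ with $c(r)\in C(r)$ for all $r$.
3. The set $\bigcap_{a\in T}M_a(r_a)$ is contractible for every $r$ and every nonempty set $T$ of actions.

The first condition covers continuous convex and quasiconvex losses on closed convex sets. The other two allow nonconvex losses. The following examples show that neither tameness nor stability can be dropped. Both round the rewards to a grid of width $\varepsilon$.

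**Stable but not tame.** Let $y\in\mathbb N$ index the rounded reward vectors, and charge a unit loss when the indexed vector disagrees with the observation. One output gives regret at most $\varepsilon$.

**Convex but not stable.** Number the pairs (action, rounded reward) in order of reward. When pair $i$, belonging to action $a$, is observed, use the loss $2^i|y-a|/\beta(a|x)$. In the population loss the largest weight exceeds all the others combined. So the unique minimizer is an $\varepsilon$-optimal action, again with one output.

## 3 Blind predictions

Give the sets $M_a(v)$ the color $a$. Stability says that any choice of one set per color has a common point. This is the hypothesis of the colorful Helly theorem. For convex sets and $d<K$, that theorem yields a prediction that is optimal for some action whatever its reward.

This alone does not imply any regret. If the prediction certifies that another action has reward $1$, ignoring the first action is harmless. We need to control what the prediction says about all the remaining actions.

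**Theorem 1 (Blind predictions).** *Consider a tame stable objective with $d\le K$ outputs. Let $V\subset[0,1]$ be finite and let $r^\circ\in V^K$ be arbitrary. Then there are a prediction $y\in C(r^\circ)$ and a set $B$ of $K-d$ actions such that*
$$y\in M_a(v)\qquad\text{for all }a\in B\text{ and }v\in V .$$
*In particular, $y\in C(r)$ for every $r\in V^K$ that agrees with $r^\circ$ outside $B$.*

The proof is in Appendix A. Informally, an adversary looks at a prediction and reports, for each action, a reward at which that prediction is suboptimal. It reports $r^\circ_a$ whenever it can. The learner replies with a prediction that is optimal for the reports.

To make this exchange continuous, the adversary must hedge along the walls where a report changes. In $\mathbb R^d$ the walls can be placed so that at most $d$ actions are hedged at any point. At a fixed point, the adversary must therefore have run out of objections on the other $K-d$ actions.

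## 4 Regret bounds

We first give the exact regret at a single context and then turn to learned models. Proofs are in Appendix B.

### 4.1 The exact tradeoff

Define
$$\rho(q)=\begin{cases}0&q\le0,\\ 1/4&q=1,\\ 1-1/q&q\ge2.\end{cases}$$

**Theorem 2 (Minimax regret of stable objectives).** *Every tame stable objective with $d$ outputs has worst-case regret at least $\rho(K-d)$. Equality is attained, with a suitable decoder, by regressing the rewards of $\min(d,K)$ fixed actions and ignoring the others.*

So the output count of value regression cannot be lowered even by one. The instability of policy-based learning is also not caused by linearity. Every tame stable loss on the simplex has an optimal prediction with regret at least $1/4$, however that prediction is post-processed.

The bound tolerates approximate stability. This matters for losses such as the logistic loss, whose infimum is not attained.

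**Corollary 1 (Approximate stability).** *Let $\mathcal Y$ be closed and convex, let the losses be convex, continuous and bounded below, and let $\gamma>0$. Suppose that for every $r$ some prediction is within $\gamma$ of $\inf_y\ell_a(r_a,y)$ at every action $a$. Then, for some $r$, one such prediction has regret at least $\rho(K-d)$.*

Brandfonbrener et al. bound the regret of value regression by a vanishing function of its excess loss. No objective with $d<K$ that meets the hypothesis of Corollary 1 for every $\gamma>0$ has such a bound.

### 4.2 Learned models

**Minimum-norm interpolation.** Theorem 2 concerns the worst optimal prediction, and one might hope that inductive bias avoids it. Consider the model $y(x)=W\phi(x)$, and select the minimizer of the training loss with the least Frobenius norm. We use the same objective and behavior probabilities at every context.

**Theorem 3 (Regret of the minimum-norm interpolant).** *Fix a convex stable objective with $d<K$ outputs and $\eta\in(0,1/2]$. There is a noiseless problem with $d+2$ types of context, whose feature vectors are linearly independent and have norm at most $\sqrt2$, with the following property. For every $N$, with probability at least $1-K(d+2)e^{-N\tau\eta/(d+1)}$ over $N$ datapoints:*

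- *the minimum-norm interpolant has regret at least $(1-\eta)\rho(K-d)$;*
- *value regression on the same features has regret $0$.*

*If $\mathcal Y=\mathbb R^d$ and $\psi$ is continuous, both conclusions also hold almost surely in the limit $N\to\infty$ when contexts never repeat and each has an additional private orthonormal feature.*

In the second version the model class can fit arbitrary labels. In both versions, a few rare contexts move the model to a blind prediction at the common context, and data from the common context give it no reason to leave.

**Parameter counts.** Theorem 1 also applies to a whole model. Fix $N$ contexts and a model with parameters $\theta\in\mathbb R^D$. Regard it as one objective with $D$ outputs whose "actions" are the $NK$ context–action pairs. The optimal set for a pair consists of the parameters whose prediction at that context minimizes the corresponding loss. Stability now means that one parameter vector interpolates every resampling of the logged actions.

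A stable model is tame if it is linear in $\theta$ and the objective is convex. It is also tame for any continuous architecture with closed optimal sets, provided the interpolating parameters can be chosen continuously in the rewards.

**Theorem 4 (In-sample regret).** *Suppose a model with $D\le NK$ parameters is stable and tame in this sense. Then for some rewards, a parameter vector that is optimal at all $NK$ pairs has average regret on the $N$ contexts at least*
$$\Big(1-\frac1K\Big)\Big(1-\frac{D}{NK}\Big).$$
*The bound is attained whenever $K$ divides $D$.*

Interpolating one logged dataset by regression takes only $N$ parameters. Being stable and correct takes $K$ times as many.

## 5 Sparse rewards and richer feedback

The bounds above allow arbitrary rewards and reveal one of them per datapoint. We now relax each assumption, for convex objectives.

### 5.1 Sparse rewards

Brandfonbrener et al. observe that policy objectives can be stabilized on classification problems, where just one action is rewarded. This is the first case of a general law. Let $\mathcal R_s$ be the set of vectors in $[0,1]^K$ with at most $s$ nonzero entries.

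**Theorem 5 (Sparse rewards).** *Let $s\ge1$ and $K\ge2s+1$. Over convex objectives with $d$ outputs that are stable on $\mathcal R_s$, the infimum of the worst-case regret on $\mathcal R_s$ is*
$$\begin{cases}1-\dfrac1{K-d}& d<s,\\[2mm] 1-\dfrac1{2s-d}& s\le d\le 2s-2,\\[2mm] 0& d\ge 2s-1.\end{cases}$$

The proof is in Appendix C. There are two transitions. At $d=s$ the regret stops depending on the number of actions, and at $d=2s-1$ it drops from at least $1/2$ to $0$.

### 5.2 Several actions per context

Suppose each datapoint reveals the rewards $r_T$ of a set $T$ of $m$ actions, and every such set has positive probability. The loss may now compare actions. Write $M_T(r_T)$ for its set of minimizers, assumed closed and convex, and put $C(r)=\bigcap_T M_T(r_T)$. Definition 1 then applies unchanged.

For $m=2$, regressing reward differences is stable and correct with $K-1$ outputs. For $m=K$, one output suffices. Since comparisons are enough to run a tournament, one might expect small groups to allow a logarithmic number of outputs. They do not.

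**Theorem 6 (Group feedback).** *If $d\ge1$ and $K\ge30md$, every convex stable objective with $d$ outputs has worst-case regret at least $1-2/K$. For every $\varepsilon>0$, some convex stable objective with $\lceil K/m\rceil$ outputs has worst-case regret at most $\varepsilon$.*

The proof is in Appendix D. For comparison, the uniform policy has worst-case regret $1-1/K$.

## 6 Related work

### 6.1 Relation to Brandfonbrener et al. (2021)

Action-stability is their notion. They prove instability for losses that are multiples of $\pi(a|x)$, and regret lower bounds for the importance-weighted objective with two actions. Our bounds concern the stable objectives that might replace it, and range over all tame losses and all decoders.

Some later methods fit this picture. The single-response loss of Richemond et al. (2024) learns a scalar value alongside the policy, for a total of $K$ outputs. The pairwise loss of Gao et al. (2024) learns only the policy. Theorem 2 shows that the extra scalar is unavoidable for tame, stable and consistent losses on single responses. Lee et al. (2026) compare the statistical behavior of pointwise and pairwise regression.

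### 6.2 Relation to dimension bounds for surrogate losses

Ramaswamy and Agarwal (2016) show that calibrated convex surrogates for $K$-class classification need $K-1$ outputs. See also Finocchiaro et al. (2021) and Nueve et al. (2024). That bound relies on label noise, and the simplex meets it. Ours is noiseless and excludes the simplex.

The closest learning result is due to Chornomaz et al. (2024). They use the Borsuk–Ulam theorem to show that reducing a binary concept class to convex optimization needs at least VC-many dimensions. Reading actions as inputs, this gives $K$ outputs for recovering *every* binary reward. It does not bound the cost of finding *one* good action, which a convex loss can do with a single output (Section 2.3).

### 6.3 Relation to Helly-type theorems

The colorful Helly theorem is due to Lovász (see Bárány, 1982). For convex sets, Kalai and Meshulam (2005) obtain a point in all sets of $K-d$ colors and in *some* set of each other color. Holmsen and Hubard (2026) extend the colorful Helly theorem to continuous maps, and Karasev (2013) proves related covering theorems for cubes. To our knowledge, the freedom to prescribe $r^\circ$ in Theorem 1 is new, and our regret bounds depend on it. The shifted grids in its proof are a classical device (Ostrand, 1965).

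The number $2s-1$ is also the dimension needed to represent all $(s-1)$-dimensional complexes by convex sets, by results of Wegner, Perel'man and Tancer (see Tancer, 2011). At $d=2s-2$, our sparse lower bound is essentially the van Kampen–Flores argument. Our construction borrows the polynomial proof that cyclic polytopes are neighborly. Theorem 6 uses a connectivity criterion from topological matching theory (Aharoni and Haxell, 2000; Meshulam, 2001).

## 7 Discussion

For unrestricted rewards and one logged action per context, no tame stable objective improves on the output count of value regression. A method with fewer outputs must give up stability, tameness or consistency.

Our results count outputs and parameters, and do not address sample complexity. The constructions in Theorems 5 and 6 establish sharpness, but they assume noiseless rewards and use very large constants, so we do not propose them as algorithms. We have not determined the exact regret for $K/2\le s<K$ or the best constant in Theorem 6.

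---

# Appendix

## A Blind predictions

Let $\Delta(V)$ be the simplex of distributions on $V$.

**Lemma 1 (Continuous replies).** *For a tame stable objective and a finite $V\subset[0,1]$, there is a continuous map $F:\Delta(V)^K\to\mathbb R^d$ such that $F(\mu)\in M_a(v)$ whenever $\mu_a$ is the point mass at $v$.*

*Proof.* Under condition 1, choose any $c(r)\in C(r)$ for each $r\in V^K$ and set
$$F(\mu)=\mathbb E_{r\sim\mu_1\times\dots\times\mu_K}[c(r)].\tag{1}$$
If $\mu_a$ is the point mass at $v$, this is an average of points of $M_a(v)$.

Under condition 2, apply $c$ to the vector of means of $\mu_1,\dots,\mu_K$.

Under condition 3, assign a target set to each face of the polytope $\Delta(V)^K$. It is the intersection of those $M_a(v)$ for which $\mu_a$ is the point mass at $v$ throughout the face, or $\mathbb R^d$ if there are none. Targets are contractible, and a subface has a smaller target. Map each vertex into its target and proceed by induction on dimension. The boundary of a face is already mapped into the target of that face, so the map extends over the face within the target. ∎

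**Proof of Theorem 1.** Fix $\delta>0$. For each action $a$, tile $\mathbb R^d$ by cubes of side $\delta$ with corners in $\delta(\mathbb Z+a/K)^d$. Enlarge each tile by $\delta/(2K)$ on every side and take its interior. This gives a locally finite open cover $\mathcal G_a$ by cubes of diameter at most $2\delta\sqrt d$.

A point lies in two cubes of $\mathcal G_a$ only if one of its coordinates is at distance less than $\delta/(2K)$ from $\delta(\mathbb Z+a/K)$. A given coordinate satisfies this for at most one $a$. Hence every point lies in exactly one cube of $\mathcal G_a$ for at least $K-d$ actions $a$.

Label each $Q\in\mathcal G_a$ by the first rule that applies:

1. If $Q\cap M_a(r^\circ_a)=\emptyset$, use the label $r_a^\circ$.
2. If $Q\cap M_a(v)=\emptyset$ for some $v\in V$, use one such $v$.
3. Otherwise use any element of $V$.

Take a partition of unity subordinate to $\mathcal G_a$, and let $\mu_a(y)\in\Delta(V)$ be the resulting mixture of labels at $y$. The map $y\mapsto F(\mu_1(y),\dots,\mu_K(y))$ is continuous and has bounded range. By Brouwer's theorem it has a fixed point $y_\delta$.

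For every $a$, some cube of $\mathcal G_a$ containing $y_\delta$ meets $M_a(r_a^\circ)$. Otherwise all these cubes would be labeled by rule 1, so $\mu_a(y_\delta)$ would be the point mass at $r_a^\circ$. Lemma 1 would then give $y_\delta\in M_a(r_a^\circ)$, a contradiction. Thus
$$\operatorname{dist}(y_\delta,M_a(r^\circ_a))\le2\delta\sqrt d\quad\text{for all }a.$$

Next, suppose $y_\delta$ lies in exactly one cube $Q\in\mathcal G_a$, with label $v$. Lemma 1 gives $y_\delta\in Q\cap M_a(v)$, so $Q$ was labeled by rule 3. Therefore there is a set $B_\delta$ of $K-d$ actions with
$$\operatorname{dist}(y_\delta,M_a(v))\le2\delta\sqrt d\quad\text{for all }a\in B_\delta,\ v\in V.$$

The points $y_\delta$ lie in the compact image of $F$. Let $\delta\to0$ along a sequence on which $B_\delta$ is constant and $y_\delta$ converges. The sets $M_a(v)$ are closed, so the limit has the required properties. It also lies in the image of $F$. ∎

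## B Regret bounds

**Lemma 2 (The cost of unknown rewards).** *Let $B$ be a set of $q\ge1$ actions.*

*(i) Let $0<b\le1/q$, with $b=1/K$ if $q=K$. For every $\pi$, some $r$ that equals $b$ outside $B$ and is binary on $B$ satisfies $\operatorname{reg}(\pi,r)\ge qb(1-b)$.*

*(ii) Given the rewards outside $B$, one can choose $\pi$ with regret at most $\rho(q)$ whatever the rewards on $B$.*

*Proof.* (i) Draw $r$ at random. For each $a\in B$, with probability $b$ let $a$ be the only action of $B$ with reward $1$. With the remaining probability $1-qb$, give all of $B$ reward $0$. Every action has mean reward $b$, while $\mathbb E\max_a r_a=qb+(1-qb)b$. The expected regret is therefore $qb(1-b)$.

(ii) If $q=K$, play uniformly. Otherwise let $b$ be the best known reward and put $u=\min\{1,q(1-b)\}$. Play uniformly on $B$ with probability $u$, and play the best known action otherwise. If $w$ is the best reward in $B$, the regret is at most $\max(b,w)-(1-u)b-uw/q$. This is convex in $w\in[0,1]$, so it is at most
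$$\max\{ub,\ 1-(1-u)b-u/q\}.$$
If $u=q(1-b)$, then $b\ge1-1/q$ and both terms equal $qb(1-b)$. On this range of $b$, that is at most $\rho(q)$. Otherwise $u=1$ and $b<1-1/q$, and the maximum is $1-1/q$. ∎

**Proof of Theorem 2.** The case $d\ge K$ is value regression, so let $q=K-d\ge1$. Put $b=1/2$ if $q=1$ and $b=1/q$ otherwise. Then $qb(1-b)=\rho(q)$. Apply Theorem 1 with $V=\{0,b,1\}$ and $r^\circ=(b,\dots,b)$ to obtain $y$ and $B$. Lemma 2(i) with $\pi=\psi(y)$ gives an $r$ with $y\in C(r)$ and regret at least $\rho(q)$.

For the upper bound, use the loss $(y_a-v)^2$ for $a\le d$ and zero loss for $a>d$. This objective is convex and stable. Decode by Lemma 2(ii). ∎

**Proof of Corollary 1.** Replace each loss $\ell$ by $\max\{\ell,\ \inf\ell+\gamma\}$. The new minimizer sets are closed convex sublevel sets of the old losses, and the hypothesis says that the new objective is stable. The preceding proof supplies the required $r$ and $y$. ∎

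**Proof of Theorem 3.** Let $c(r)$ be the unique point of least norm in $C(r)$, and use this choice in (1). The proof of Theorem 2 gives a reward vector $r^{(0)}$ and a prediction $y\in C(r^{(0)})$ with regret at least $\rho(K-d)$. Since $y$ lies in the image of $F$, Carathéodory's theorem expresses it as a convex combination
$$y=\sum_{j=1}^{d+1}\lambda_j\,c(r^{(j)}).$$

Contexts of type $j$ have reward $r^{(j)}$. Type $0$ has probability $1-\eta$, and each other type has probability $\eta/(d+1)$. Let $u_0,\dots,u_{d+1}$ be the standard basis of $\mathbb R^{d+2}$, and use the features
$$\phi_j=u_j\quad(j\ge1),\qquad\phi_0=u_0+\sum_{j\ge1}\lambda_ju_j .$$
They are linearly independent and have norm at most $\sqrt2$. Each type–action pair has probability at least $\tau\eta/(d+1)$. By a union bound, all pairs appear in the data with the stated probability.

On this event, $W$ is optimal at every datapoint exactly when $W\phi_j\in C(r^{(j)})$ for all $j$. The matrix $W^\star$ with columns $0,c(r^{(1)}),\dots,c(r^{(d+1)})$ qualifies, because $W^\star\phi_0=y$. In any other qualifying matrix, every column is at least as long as in $W^\star$, and some column is strictly longer. So the minimum-norm interpolant is $W^\star$, and it predicts $y$ on type $0$. Value regression, on the same event, recovers every reward.

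For the second version, attach an independent uniform tag in $[0,1]$ to each context. The model is $W\phi(x)+h(x)$, with squared norm $\|W\|_F^2+\sum_x\|h(x)\|^2$. The minimum-norm interpolant has $h=0$ outside the sample, and its matrix $W_N$ minimizes
$$\|W\|_F^2+\sum_{j,a}N_{j,a}\operatorname{dist}\big(W\phi_j,M_a(r_a^{(j)})\big)^2,$$
where $N_{j,a}$ counts the datapoints with type $j$ and action $a$. The minimum is at most $\|W^\star\|_F^2$, and almost surely every $N_{j,a}\to\infty$. Hence $W_N$ is bounded, and each of its limit points qualifies and has norm at most $\|W^\star\|_F$. It follows that $W_N\to W^\star$, and continuity of $\psi$ gives the lower bound.

For value regression, the same argument shows that the predicted values at fresh contexts converge to the rewards. Its regret therefore tends to $0$. ∎

**Proof of Theorem 4.** Apply Theorem 1 to the $NK$ pairs, with $V=\{0,1/K,1\}$ and $r^\circ\equiv1/K$. We obtain a parameter vector that is blind to $q_j$ actions at context $j$, where $\sum_jq_j=NK-D$. Apply Lemma 2(i) with $b=1/K$ separately at each context with $q_j\ge1$. The parameter vector remains optimal for the resulting rewards, and its average regret is at least
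$$\frac1N\sum_j\frac{q_j}K\Big(1-\frac1K\Big)=\Big(1-\frac1K\Big)\Big(1-\frac D{NK}\Big).$$
For equality, use tabular value regression at $D/K$ contexts. At the others, use zero loss and the uniform policy. ∎

## C Sparse rewards

This section proves Theorem 5. Both lower bounds use one observation. If $y\in C(e_a)$ for $q$ different actions $a$, then $\psi(y)$ gives one of them probability at most $1/q$, so the worst-case regret is at least $1-1/q$.

### C.1 The case $d<s$

Any $d+1\le s$ sets $M_a(v_a)$ with distinct actions intersect, since the values $v_a$ extend by zeros to a vector in $\mathcal R_s$. By Helly's theorem, the objective is stable on all of $[0,1]^K$. Theorem 1 with $V=\{0,1\}$ and $r^\circ=0$ gives a point lying in $C(e_a)$ for $K-d$ actions. The upper bound comes from Theorem 2, since $K-d\ge2$.

### C.2 Lower bound for $s\le d\le2s-1$

Let $k=2s-d$. For $u$ in the unit sphere $S^d\subset\mathbb R^{d+1}$ and $a=1,\dots,2s+1$, set
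$$w_a(u)=\sum_{j=1}^{d+1}u_ja^j,\qquad z_a(u)=w_a(u)-\operatorname{median}(w_1(u),\dots,w_{2s+1}(u)).$$
The map $z$ is continuous and odd, and $z(u)$ has at most $s$ positive entries. A nonconstant polynomial of degree at most $d+1$ takes each value at most $d+1$ times, so $z(u)$ has at least $k$ nonzero entries. By compactness, there is $\kappa>0$ such that, for every $u$, at least $k$ entries satisfy $|z_a(u)|\ge\kappa$.

Put $t_a(u)=\min\{1,\max\{0,z_a(u)/\kappa\}\}$, and $t_a(u)=0$ for $a>2s+1$. Choose $c(r)\in C(r)$ for each binary $r\in\mathcal R_s$. Define $G(u)=\mathbb E[c(r)]$, where the $r_a$ are independent Bernoulli variables with means $t_a(u)$. Such an $r$ lies in $\mathcal R_s$ with probability one, so $G:S^d\to\mathbb R^d$ is well defined and continuous.

By the Borsuk–Ulam theorem, $G(u)=G(-u)=:y$ for some $u$. For every $a$, one of $t_a(u)$ and $t_a(-u)$ is $0$, so convexity gives $y\in M_a(0)$. For at least $k$ actions one of them is $1$, so also $y\in M_a(1)$. Hence $y\in C(e_a)$ for $k$ actions.

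### C.3 Upper bound for $s\le d\le2s-1$

Again let $k=2s-d$, so that $1\le k\le s$. Round rewards up to multiples of $1/L$. This preserves their support and changes the regret by at most $1/L$. An *item* is a pair consisting of an action and a positive rounded reward. Number the items $1,\dots,n$ in nondecreasing order of reward. A vector in $\mathcal R_s$ then determines a set $S$ of at most $s$ items with distinct actions.

**Predictions.** A prediction is a pair of real polynomials $(f,g)$, where $f$ is monic of degree $2(s-k)$ and $g$ has degree less than $k$. There are $2(s-k)+k=d$ free coefficients. Put
$$P=n^{2(s-k)},\qquad H=2^{k+2}P,\qquad t_i=H^i,\qquad g_i=g(t_i)/t_i^k .$$
We will use the following extrapolation bound:
$$\text{if } |J|=k,\ \ |g_j|\le1 \text{ for all } j\in J,\ \text{ and } i>\max J,\ \text{ then } |g_i|\le\frac1{4P}.\tag{2}$$
Indeed, $|t_j-t_l|\ge t_j/2$ for $l\ne j$, so Lagrange interpolation gives
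$$|g(t_i)|\le\sum_{j\in J}t_j^k\Big(\frac{2t_i}{t_j}\Big)^{k-1}=(2t_i)^{k-1}\sum_{j\in J}t_j\le\frac{2^kt_i^k}{H}.$$

**Losses.** Let $M_a(0)$ be the set where $f(i)\ge1$ for every item $i$ of action $a$. If $v>0$ rounds to item $i$ of action $a$, let $M_a(v)$ be the set where
$$|g_i|\le1,\qquad 2Pg_i\ge2f(i)-1,\qquad f(i')\ge1\text{ for the other items }i'\text{ of }a .$$
These sets are polyhedra. Take the loss to be the squared distance to them.

**Stability.** Given $S$, let $J$ consist of its $\min(k,|S|)$ lowest items. Choose $g$ with $g_j=1$ on $J$, and let
$$f(t)=t^{2(s-k-|S\setminus J|)}\prod_{i\in S\setminus J}(t-i)^2 .$$
Then $f$ vanishes on $S\setminus J$ and lies in $[1,P]$ at every other item. This verifies the constraints for items in $J$ and for items outside $S$. If $i\in S\setminus J$, then $|J|=k$, and (2) gives $|g_i|\le1$ and $2Pg_i\ge-1/2>2f(i)-1$.

**Decoding.** From a prediction, compute
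$$Z=\{i:f(i)<1\},\qquad U=\{i:1/(2P)\le g_i\le1\}.$$
By (2), $|U|\le k$. If the prediction lies in $C(r)$, the constraints give $Z\subseteq S\subseteq Z\cup U$. So $Z$ reveals the rounded reward of every action that has no item in $U$, leaving at most $k$ rewards unknown. For $k\ge2$, Lemma 2(ii) gives regret at most $1-1/k+1/L$.

For $k=1$, play the action of $\max Z$ if $Z\neq\emptyset$. Otherwise play the action of the item in $U$, or any action if $U=\emptyset$. There are three cases:

- If $|S|\ge2$, then (2) with $J=\{\min S\}$ shows that $\max S\notin U$. Hence $\max Z=\max S$.
- If $|S|=1$, then either $Z=S$, or $Z=\emptyset$ and $U=S$.
- If $S=\emptyset$, every action is optimal.

The regret is therefore at most $1/L$. Letting $L\to\infty$ gives the upper bounds, and $d>2s-1$ follows by adding unused outputs. ∎

## D Several actions per context

The clique complex of a graph has the cliques as its faces. We say that a vertex *dominates* a set if it is equal or adjacent to each member. The next lemma is known (see Meshulam, 2001, for the homological form), and we include a proof. As usual, $(-1)$-connected means nonempty.

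**Lemma 3 (Connectivity).** *Let $k\ge-1$. If every set of at most $2k+2$ vertices of a finite graph is dominated by some vertex, then its clique complex is $k$-connected.*

*Proof.* We use the nerve theorem (Björner, 1995, Theorem 10.6). It states that if a complex is covered by subcomplexes, and every nonempty intersection of $t$ of them is $(k-t+1)$-connected, then the complex is $k$-connected exactly when the nerve is.

Induct on $k$. The case $k=-1$ is immediate. For $k\ge0$, cover the complex by the clique complexes of the closed neighborhoods, which are cones. An intersection of $t$ of them, with $2\le t\le k+2$, is the clique complex of the common closed neighborhood of $t$ vertices. That subgraph satisfies the hypothesis for $k'=k-t+1$, because $2k'+2+t\le2k+2$. So the intersection is $k'$-connected. For larger $t$ there is nothing to check. Finally, any $2k+2$ members of the cover intersect, so the nerve contains the full $(k+1)$-skeleton on its vertices and is $k$-connected. ∎

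**Proof of Theorem 6.** For the upper bound, partition the actions into $\lceil K/m\rceil$ blocks of size at most $m$. Encode the rounded rewards of block $j$ by an integer $n_j$. Let the loss be the sum of $(y_j-n_j)^2$ over the blocks contained in $T$. This objective is convex and stable, and the single point of $C(r)$ determines all the rounded rewards.

For the lower bound, choose $c(r)\in C(r)$ for each $r\in\{0,1\}^K$, and let $\Sigma\subset\mathbb R^d$ be a $d$-simplex containing these points. It suffices to find a point lying in $C(e_a)$ for more than $K/2$ actions. Assume there is none. We will construct a continuous self-map of $\Sigma$ without a fixed point.

An *observation* $o$ is an assignment of binary rewards to $m$ actions with at most one $1$. Write $M(o)$ for its optimal set. Two observations *conflict* if they assign different rewards to some action. Observations that are pairwise free of conflict extend to a common binary reward vector.

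**Step 1: objections.** For every $y\in\Sigma$ there is a distribution $\nu_y$ on observations with $y\notin M(o)$, under which each action is assigned $1$ with probability at most $2/K$. If $y\notin C(0)$, take a point mass on a suitable all-zero observation. Otherwise, for each of the at least $K/2$ actions with $y\notin C(e_a)$, choose a restriction $o$ of $e_a$ with $y\notin M(o)$. It assigns $1$ to $a$, because $y\in C(0)$. Take the uniform distribution on these choices.

**Step 2: smoothing.** The optimal sets are closed. So for each $y$ there is $\delta_y>0$ such that the ball of radius $2\delta_y$ around $y$ misses $M(o)$ for all $o$ in the support of $\nu_y$. Cover $\Sigma$ by finitely many of the open balls of radius $\delta_y$, and let $\delta$ be the smallest radius used. Mix the corresponding $\nu_y$ with a subordinate partition of unity.

This gives distributions $\mu_y$ that are continuous in $y$. Each action is still assigned $1$ with probability at most $2/K$, and $\operatorname{dist}(y,M(o))\ge\delta$ for every $o$ in the support of $\mu_y$.

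Let $h_a(y)$ be the $\mu_y$-probability that $a$ is assigned $0$, so that $\sum_ah_a(y)\le m$. Triangulate $\Sigma$ so finely that every simplex has diameter less than $\delta$ and every $h_a$ varies by at most $m/K$ on each simplex.

**Step 3: pruning.** For a vertex $p$ of the triangulation, let $\Lambda(p)$ be the support of $\mu_p$, minus the observations that assign $1$ to an action with $h_a(p)>8m/K$. There are at most $K/8$ such actions, so $\mu_p(\Lambda(p))\ge3/4$. For a simplex $\sigma$, let $\Lambda(\sigma)$ be the union of $\Lambda(p)$ over its vertices. By Step 2,
$$M(o)\cap\sigma=\emptyset\quad\text{for all }o\in\Lambda(\sigma).\tag{3}$$

Let $X$ be the complex whose faces are the conflict-free sets of observations, and let $X(\sigma)$ be its restriction to $\Lambda(\sigma)$. Both are clique complexes.

Fix a vertex $p$ of $\sigma$ and an observation $o\in\Lambda(\sigma)$. The zeros of $o$ conflict with observations of total $\mu_p$-mass at most $2m/K$. Its $1$, if it has one, conflicts with mass at most $9m/K$, by the pruning and the bound on the variation of $h_a$. Any $2d$ members of $\Lambda(\sigma)$ therefore conflict with total mass at most
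$$\frac{22md}K\le\frac{22}{30}<\frac34 .$$
So some member of $\Lambda(p)$ conflicts with none of them. By Lemma 3, $X(\sigma)$ is $(d-1)$-connected.

**Step 4: the map.** The complexes $X(\sigma)$ increase with $\sigma$, and every $\sigma$ has dimension at most $d$. Extending over the simplices in order of dimension gives a continuous map $g:\Sigma\to X$ with $g(\sigma)\subseteq X(\sigma)$ for all $\sigma$.

For each nonempty face $\alpha$ of $X$, choose a binary vector $r^\alpha$ extending its observations. Define $G:X\to\Sigma$ by sending the barycenter of $\alpha$ to $c(r^\alpha)$ and extending affinely on the barycentric subdivision.

Let $y\in\sigma$. Then $G(g(y))$ is a convex combination of points $c(r^{\alpha_i})$, for a chain $\alpha_0\subset\dots\subset\alpha_t$ of nonempty faces of $X(\sigma)$. Pick $o\in\alpha_0$. Every $r^{\alpha_i}$ extends $o$, so convexity gives $G(g(y))\in M(o)$. By (3), $G(g(y))\ne y$. Thus $G\circ g$ has no fixed point, contradicting Brouwer's theorem. ∎
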